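# Momentum Cannot Replace Large Batches under One-Sided Smoothness: Tight Bounds for Muon and a Noise Floor for DeVA

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum is the standard way to run Muon and Signum with small batches. The convergence theory of DeVA (Song et al., 2026) instead uses batches of size $\Theta(\sigma^2/\epsilon^2)$, and it bounds the curvature only from above. We show that under this assumption momentum cannot reduce the order of the batch size.

Let the curvature lie between $-\kappa L$ and $L$, let $\Delta$ be the initial gap, and measure error by the average nuclear norm of the gradient. For Muon with an exact matrix sign, tuned constant stepsize and momentum, and matrices of size at least $4\times4$, we determine the worst-case error up to universal constants. For small $\epsilon$, every batch size below $c\sigma^2/\epsilon^2$ needs $\Theta(\kappa\Delta L\sigma^2\epsilon^{-4})$ samples, while batch size $C\sigma^2/\epsilon^2$ needs $\Theta(\Delta L\sigma^2\epsilon^{-4})$. When $\kappa=\infty$, momentum $\beta$ *multiplies* the worst-case noise floor by $\Theta((1-\beta)^{-1/2})$, up to the trivial cap $\sqrt{\Delta L}$.

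The same lower bound, up to a $\log\log T$ factor for $T$ steps, holds for matrix DeVA with its variance adaptation. This result allows any stepsize schedule and any $\beta_2,\beta_3$. It assumes $\beta_1\ge1/2$, a zero stabilizer, and the standard eigenbasis for diagonal matrices.

## 1. Introduction

A sign-based update is reliable when its input is close to the true gradient. One way to obtain such an input is to average many samples at one point, as in the analysis of SignSGD (Bernstein et al., 2018). Another is to average along the trajectory with momentum, as Muon does (Jordan et al., 2024). When smoothness is described by a single Lipschitz constant, both give the same sample complexity (Cutkosky & Mehta, 2020; Shen et al., 2025), and this complexity is tight for Muon (Tao et al., 2026).

Song et al. (2026) introduce DeVA, which multiplies the matrix sign by adaptive entrywise weights. Their algorithm has momentum, but their theorems set it to zero and use a batch size that grows with the horizon. They point out this difference from Shen et al. (2025) after their Corollary 4.16. The two analyses also differ in their assumptions. Song et al. require only a quadratic *upper* bound on the objective, so negative curvature is unrestricted.

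*Can their guarantee be extended to small batches by switching the momentum back on?*

We show that it cannot, and we compute the loss. With batch size $B$, the usual analysis bounds the noise floor of Muon by the quantity on the left below. Under an upper curvature bound alone, the worst-case floor has the order on the right, until it reaches $\sqrt{\Delta L}$:

$$
\underbrace{\frac{\sigma}{\sqrt B}\,\sqrt{1-\beta}}_{\text{fixed Lipschitz constant}}
\qquad\text{versus}\qquad
\underbrace{\frac{\sigma}{\sqrt B}\,\frac1{\sqrt{1-\beta}}}_{\text{upper curvature bound only}}.
$$

**Table 1.** Samples needed by tuned constant-step Muon to reach average gradient norm $\epsilon\le c\min\{\sigma,\sqrt{\Delta L}\}$, when the curvature lies in $[-\kappa L,L]$. The bold lower bounds are the new ones.

| Negative curvature | Any $B\le c\sigma^2/\epsilon^2$ | $B=\lceil C\sigma^2/\epsilon^2\rceil$ |
|---|---|---|
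| $\kappa=1$ | $\Theta(\Delta L\sigma^2\epsilon^{-4})$ | $\Theta(\Delta L\sigma^2\epsilon^{-4})$ |
| $1<\kappa<\infty$ | $\boldsymbol{\Theta(\kappa\Delta L\sigma^2\epsilon^{-4})}$ | $\Theta(\Delta L\sigma^2\epsilon^{-4})$ |
| $\kappa=\infty$ (Song et al.) | **no finite number** | $\Theta(\Delta L\sigma^2\epsilon^{-4})$ |

We make three contributions. All concern the exact matrix sign, the average gradient norm, and matrices of size at least $4\times4$.

*Tight Complexity:* We determine the worst-case error of tuned constant-step Muon for every batch size, horizon and $\kappa$ (Theorems 4.1 and 4.3). Its sample complexity is governed by the negative curvature at small batches and by the positive curvature at large ones. Near the threshold, a constant-factor increase of the batch saves a factor of order $\kappa$ in samples.

*Noise Amplification:* Under the assumptions of Song et al., we prove the floor displayed above, with matching upper and lower bounds for each fixed $\beta$ (Corollary 4.5).

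*Variance Adaptation:* DeVA's weights do not remove this floor when $\beta_1\ge1/2$, under the conventions of Section 2. The lower bound loses at most a $\log\log T$ factor and allows any prescribed stepsizes (Theorem 4.7).

**Organization.** Section 2 fixes the problem class and the algorithms. Section 3 describes the hard instances, and Section 4 states the results. Related work is in Appendix A, and proofs are in Appendices B and C.

## 2. Preliminaries

**Notation.** Matrices lie in $\mathbb R^{n\times m}$ with $r=\min(n,m)\ge4$. We write $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the nuclear, spectral and Frobenius norms, and $\odot,\oslash$ for entrywise product and division. If $M=U\Sigma V^T$ is a compact SVD, then $\operatorname{msign}(M)=UV^T$, and $\operatorname{msign}(0)=0$. The constants $c,C>0$ and those hidden by $\asymp$ are universal.

**Problem Class.** Fix $\Delta,L,\sigma>0$ and $\kappa\in[1,\infty]$. An instance is a differentiable $f$ with $f(0)-\inf f\le\Delta$, together with an oracle $G(X,\xi)$, satisfying the following assumptions.

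**Assumption 2.1** (Curvature). There is a matrix $L_m$ with positive entries summing to at most $L$ such that, for all $X,Y$,

$$
-\frac\kappa2\|\sqrt{L_m}\odot(Y-X)\|_F^2\le f(Y)-f(X)-\langle\nabla f(X),Y-X\rangle\le\frac12\|\sqrt{L_m}\odot(Y-X)\|_F^2 .
$$

The square root is entrywise. For $\kappa=\infty$ the left inequality is omitted.

**Assumption 2.2** (Noise). For all $X$, $\mathbb E\,G(X,\xi)=\nabla f(X)$ and $\operatorname{Var}G(X,\xi)_{ij}\le\sigma_{m,ij}^2$, where $\sqrt r\|\sigma_m\|_F\le\sigma$.

For $\kappa=\infty$ these are Assumptions 4.13 and 4.10 of Song et al. Their Corollary 4.16 reaches accuracy $\epsilon$ in $O(\Delta L\epsilon^{-2})$ steps with batch size $O(\sigma^2\epsilon^{-2})$.

Every run starts at $X_1=0$ and has $T$ steps. At step $t$, $G_t$ is the mean of $B$ fresh independent oracle calls at $X_t$. We write $\sigma_B=\sigma/\sqrt B$.

**Muon.** With $M_0=0$, $\beta\in[0,1)$ and $\eta>0$,

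$$
M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad X_{t+1}=X_t-\eta\operatorname{msign}(M_t).\tag{1}
$$

We define its memory, its effective memory and its worst-case error by

$$
\tau=\frac1{1-\beta},\qquad k=\min\{\tau,T\},\qquad
\mathcal E_\kappa(\beta,\eta)=\sup_{\text{instances}}\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_* .
$$

**DeVA.** The method DeVA$_{S_\infty}$ (Song et al., 2026, Algorithm 2) periodically sets $Q_L,Q_R$ to eigenbases of the $\beta_3$-moving averages of $G_tG_t^T$ and $G_t^TG_t$. With all averages initialized at zero, it computes

$$
\begin{aligned}
M_t&=\beta_1M_{t-1}+(1-\beta_1)Q_L^TG_tQ_R, &
V_t&=\beta_2V_{t-1}+(1-\beta_2)r_tc_t^T,\\
\Gamma_t&=\sqrt{r_tc_t^T\oslash V_t}, &
X_{t+1}&=X_t-\eta_tQ_L\big(\Gamma_t\odot\operatorname{msign}(M_t)\big)Q_R^T .
\end{aligned}\tag{2}
$$

Here $r_t$ and $c_t$ list the Euclidean norms of the rows and columns of $M_t$, and the constant RMS factor is absorbed into $\eta_t$. For this method, $\tau$ and $k$ refer to $\beta=\beta_1$.

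We use two conventions. The numerical stabilizer is zero, with $0/0=0$. The bases start at $I$, and the eigensolver returns $I$ on a diagonal matrix.

## 3. Our Constructions

The matrix sign equals $I$ on every symmetric positive definite matrix. A symmetric component of the gradient therefore has no effect on the update while the momentum remains definite. If this component oscillates, its moving average can be $\tau$ times smaller than the component itself. A momentum of size $\sigma_B/\sqrt\tau$, which noise can sustain, can thus hide a gradient of size $\sigma_B\sqrt\tau$.

### 3.1 Oscillating Gradients on a Ridge

The hidden component must be the gradient of a fixed function with little positive curvature. The next lemma places any oscillation $h$ across a concave ridge $y=0$.

**Lemma 3.1** (Ridge). *Let $H,\omega,\rho,L_0>0$, and let $h\in C^2(\mathbb R)$ satisfy $|h|\le H$, $|h'|\le H\omega$ and $|h''|\le H\omega^2$. There is $R\in C^2(\mathbb R^2)$ with*

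$$
R(z,0)=0,\qquad\nabla R(z,0)=(0,h(z)),\qquad R\ge-578H^2/L_0,
$$

$$
-\operatorname{diag}\big(\rho,\;88H^2\omega^2/\rho\big)\preceq\nabla^2R(z,y)\preceq\operatorname{diag}\big(\rho\,\mathbf 1[z\in\operatorname{supp}h],\;L_0\big).
$$

### 3.2 A Hard Instance for Muon

The instance depends on four diagonal entries:

$$
f_0=\underbrace{\phi\big(-b(x_1+x_2)-ax_3\big)}_{\text{keeps the momentum away from zero}}
+\underbrace{W(z)}_{\text{concave hill}}
+\underbrace{R(z,x_1-x_2)}_{\text{hidden gradient}},\qquad z=x_4+\frac\eta2 .\tag{3}
$$

Here $\phi$ is bounded below and is linear along the trajectory. The coordinates $x_1,x_2$ move downhill together, so the iterate stays on the ridge. Skewed noise drives $x_3$ uphill and offsets their progress.

Noise also keeps $z$ moving back and forth across the top of the hill $W$. The concavity of $W$ cancels the positive curvature $\rho$ of the ridge. This is why the construction can use all of the permitted negative curvature.

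### 3.3 Extension to DeVA

DeVA's weights change the speed of each coordinate, so they could upset the balance in (3). However, an entrywise weight cannot change a zero entry of the matrix sign. We therefore hide the oscillation in *off-diagonal* entries and cover it with noise on the diagonal.

The diagonal momentum must then be bounded away from zero whenever the oscillation is present. We scale the noise so that its recent contribution is a multiple of $N-\frac12$ for a random integer $N$.

## 4. Analysis

### 4.1 Tight bounds for Muon

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, for all integers $B,T\ge1$, all $\beta\in[0,1)$ and all $\eta>0$,*

$$
\mathcal E_\kappa(\beta,\eta)\ge c\min\left\{\sqrt{\Delta L},\ \sqrt{\frac{\Delta L}T}+\min\Big\{\sigma_B\sqrt k,\ \Big(\frac{\kappa\Delta L\sigma_B^2}T\Big)^{1/4}\Big\}\right\}.
$$

*Proof Sketch:* Ignoring constants, the argument for (3) has three steps.

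1. **Slope.** Noise moves $x_3$ up a slope $a\approx\sigma_B/\sqrt k$. The initial gap pays for a further slope $a'\approx\Delta/(\eta T)$. Hence we may take $b\approx a+a'$.
2. **Hiding.** An oscillation of amplitude $H$ and period $bk/H$ steps does not change the signs of the first two momentum entries. Its spatial frequency is $\omega\approx H/(bk\eta)$.
3. **Curvature.** Noise confines $z$ to a hill of width $k\eta$ and curvature $\rho\approx\min(a,a')/(k\eta)$. The ridge then needs negative curvature $H^2\omega^2/\rho\lesssim H^4T/(\Delta\sigma_B^2)$, a bound that involves neither $\eta$ nor $\beta$.

Appendix C.1 gives the full proof. ∎

The matching upper bounds come from a guarantee on the moving average of the true gradients.

**Proposition 4.2.** *Under Assumptions 2.1 and 2.2, consider the iterates (1) and let*

$$
\bar M_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\nabla f(X_s),\qquad
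\Xi=\frac{2\Delta}{\eta T}+3L\eta\tau+\frac{2\sigma_B}{\sqrt\tau}.
$$

*For every $\kappa\in[1,\infty]$, we have $\frac1T\sum_{t=1}^T\mathbb E\|\bar M_t\|_*\le\Xi$ and*

$$
\mathcal E_\kappa(\beta,\eta)\le\min\Big\{2\tau\Xi,\ \ \Xi+\kappa L\eta\tau+\frac{\tau\sqrt{2\Delta L}}T\Big\}.\tag{4}
$$

Thus the averaged gradient obeys the usual bound regardless of negative curvature. The loss occurs in passing from this average to the gradients themselves.

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, for all integers $B,T\ge1$,*

$$
\inf_{\beta,\eta}\mathcal E_\kappa(\beta,\eta)\asymp\min\left\{\sqrt{\Delta L},\ \sqrt{\frac{\Delta L}T}+\min\Big\{\frac\sigma{\sqrt B},\ \Big(\frac{\kappa\Delta L\sigma^2}{BT}\Big)^{1/4}\Big\}\right\}.
$$

**Corollary 4.4** (Batch threshold). *Let $\epsilon\le c\sqrt{\Delta L}$, and let $T_\epsilon$ be the least horizon with $\inf_{\beta,\eta}\mathcal E_\kappa\le\epsilon$.*

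1. *If $B\le c\sigma^2/\epsilon^2$, then $BT_\epsilon\asymp\kappa\Delta L\sigma^2\epsilon^{-4}$. For $\kappa=\infty$, no horizon suffices.*
2. *If $B\ge C\sigma^2/\epsilon^2$, then $T_\epsilon\asymp\Delta L\epsilon^{-2}$ for every $\kappa$.*

In particular, momentum improves neither the iteration count nor the batch size in Corollary 4.16 of Song et al. by more than a constant factor.

**Corollary 4.5** (Noise floor). *Fix $\beta$ and $B$. For all sufficiently large $T$,*

$$
\inf_\eta\mathcal E_\infty(\beta,\eta)\asymp\min\Big\{\sqrt{\Delta L},\ \frac{\sigma}{\sqrt{B(1-\beta)}}\Big\}.
$$

*For each fixed finite $\kappa$, in contrast, $\limsup_{T\to\infty}\inf_\eta\mathcal E_\kappa(\beta,\eta)\le2\sigma\sqrt{(1-\beta)/B}$.*

*Remark 4.6.* These results also hold for Signum in dimension at least four, with the $\ell_1$ gradient norm and coordinatewise constants satisfying $\sum_iL_i\le L$ and $\sum_i\sigma_i\le\sigma$. The hard instances are diagonal, and the upper-bound proof applies to the norm pair $\ell_\infty,\ell_1$.

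### 4.2 Lower bound for DeVA$_{S_\infty}$

**Theorem 4.7.** *Let $T\ge3$, $B\ge1$, $\beta_1\in[\frac12,1)$ and $\beta_2,\beta_3\in[0,1)$. Fix any refresh frequency and any deterministic positive stepsizes $\eta_1,\dots,\eta_T$. Put*

$$
\Lambda=\ln\big(5\min\{Bk,\log_2(2T)\}\big).
$$

*There is an instance satisfying Assumptions 2.1 and 2.2 with $\kappa=\infty$ on which (2), with the conventions of Section 2, has*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_*\ge\frac c\Lambda\min\Big\{\sqrt{\Delta L},\ \sigma\sqrt{\frac kB}\Big\}.
$$

A worst-case guarantee $\epsilon<c\sqrt{\Delta L}/\Lambda$ therefore requires $B=\Omega(k\sigma^2/(\epsilon\Lambda)^2)$, where $\Lambda=O(\log\log T)$. On the trajectories that give the bound, $G_tG_t^T$ and $G_t^TG_t$ are always diagonal. The floor thus occurs even when the eigenbases are perfectly stable.

*Remark 4.8* (Scope). The worst case ranges over all profiles $L_m,\sigma_m$ with the given totals. The hard instance may depend on the horizon and the hyperparameters. We make no claim about the best iterate, Nesterov momentum or Newton–Schulz approximations. The behavior of (2) with $\beta_1<1/2$ is left open.

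# Appendix

## A. Related Work

**Momentum in Place of Batches.** Cutkosky & Mehta (2020) removed large batches from normalized SGD by using momentum, and Shen et al. (2025) give such a guarantee for Muon. The second bound in (4) is of this known type, and its tracking step follows their argument. Guarantees for averaged gradients also appear in the nonsmooth theory of Cutkosky et al. (2023).

**Lower Bounds for Muon.** The closest work is Tao et al. (2026). They prove tight bounds for Muon and Signum with fixed stepsize and momentum, and their lower bound applies to the best iterate. Their three-dimensional instance has rotating gradient components that cancel in the momentum buffer, a cancellation that our instances also use. Hübler et al. (2026) and Zhang & Lin (2026) prove oracle lower bounds in spectral geometry.

These works bound both signs of curvature by one constant. Their lower bounds, taken at upper curvature $L$, contain no factor $\kappa$ and do not separate momentum from batching. Separate upper and lower curvature bounds have been studied for gradient descent (Rotaru et al., 2022) and finite sums (Zhou & Gu, 2019).

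**Ingredients of Hard Instances.** Rare large gradients are a classical source of bias in adaptive and sign methods (Reddi et al., 2018; Karimireddy et al., 2019). Kim & Fan (2026) let a biased control coordinate offset the progress of other coordinates inside a convex hinge. The first term of (3) has this form. Step 0 of Appendix C.1 is the standard one-dimensional argument (Cartis et al., 2010; Chewi et al., 2023). The ingredients added here are the concave ridge, the hill on which noise confines $z$, and the half-integer noise used against DeVA.

## B. Proofs for Section 3

### B.1 Proof for Lemma 3.1

Let $\chi(u)=u(1-u^2)^3$ on $[-1,1]$, and let $\chi=0$ elsewhere. Then $\chi\in C^2$, $\chi(0)=0$, $\chi'(0)=1$, and

$$
|\chi(u)|\le\min\{1,|u|\},\qquad|\chi'|\le1,\qquad|\chi''|\le10 .
$$

Let $\nu(u)=\sqrt{1+u^2}-1$. Then $0\le\nu(u)\le|u|$ and $0\le\nu''\le1$, with $\nu''\ge1/3$ on $[-1,1]$. Put $\delta=\rho/(2H\omega^2)$ and

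$$
R_0(z,y)=\delta h(z)\chi(y/\delta)-33H\delta\,\nu(y/\delta),\qquad R=R_0+\frac{L_0}2y^2 .
$$

The values and gradients at $y=0$ are as claimed. Also, $R\ge-34H|y|+L_0y^2/2\ge-578H^2/L_0$.

If $|y|\le\delta$ and $z\in\operatorname{supp}h$, then

$$
|\partial_{zz}R_0|\le\rho/2,\qquad|\partial_{zy}R_0|\le H\omega,\qquad-43H/\delta\le\partial_{yy}R_0\le-H/\delta .
$$

For any direction $(\dot z,\dot y)$ we have $2H\omega|\dot z\dot y|\le\frac\rho2\dot z^2+\frac H\delta\dot y^2$. Hence

$$
-\operatorname{diag}(\rho,44H/\delta)\preceq\nabla^2R_0\preceq\operatorname{diag}(\rho,0).
$$

At every other point, the only nonzero second derivative is $\partial_{yy}R_0\in[-33H/\delta,0]$. Since $44H/\delta=88H^2\omega^2/\rho$, the lemma follows. ∎

## C. Proofs for Section 4

**Setup and notation.** Put $L_0=L/13$ and $\sigma_0=\sigma/5$. Given $H>0$, define the convex function

$$
\phi(Y)=Y+\frac{L_0}{36H^2}\min\{Y+\Delta/4,\,0\}^2 .
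$$

It equals $Y$ for $Y\ge-\Delta/4$, and $\inf\phi=-\Delta/4-9H^2/L_0$. Its second derivative is at most $L_0/(18H^2)$. Our objectives are $C^1$ and piecewise $C^2$, so it suffices to check curvature on the pieces.

Let $w_t=\sum_{j<t}\beta^j$. For $t\le T$ and integers $j\ge0$,

$$
\tfrac12\min\{t,\tau\}\le w_t\le k,\qquad\beta^j\ge1-j/k .\tag{5}
$$

Let $J\ge1$ be a geometric variable with $\Pr(J>j)=\beta^j$. Then $\mathbb EJ=\tau$, $\mathbb EJ^2\le2\tau^2$ and $\mathbb E\min\{J,t\}=w_t$.

**Reduction to $4\times4$ matrices.** It suffices to construct a $4\times4$ instance $f_0$ with gap at most $\Delta$, nonnegative curvature constants summing to at most $12L_0$, and variance bounds summing to at most $3\sigma_0^2$.

Indeed, let $q=\lfloor r/4\rfloor$. Let $f$ be the average of $f_0$ over $q$ diagonal blocks, with the same oracle seed in every block. The gap and the total curvature do not increase, and the remaining $L_0$ can be spread over $L_m$ to make it positive. Since $r\le7q$,

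$$
r\|\sigma_m\|_F^2\le21\sigma_0^2\le\sigma^2 .
$$

The matrix sign acts blockwise and is invariant under positive scaling. The same holds for the update (2) while $Q_L,Q_R$ are identities. Each block therefore follows the $4\times4$ trajectory, and $\|\nabla f\|_*=\|\nabla f_0\|_*$ along it.

### C.1 Proof for Theorem 4.1

The objectives depend only on the diagonal entries $x_1,\dots,x_4$, and the noise is diagonal. Thus (1) is Signum on these entries.

**Step 0: The noiseless term.** Let $\gamma=c\sqrt{\Delta L/T}$ with $c$ small, and use no noise. If $\gamma\eta T\le\Delta/4$, take $f_0=\phi(-\gamma x_1)$ with $H=\gamma$.

Otherwise $2\pi\gamma/\eta<8\pi\gamma^2T/\Delta\le L_0$. Some positive integer multiple $\omega$ of $2\pi/\eta$ then has $\gamma\omega\in[L_0/2,L_0]$. Take $f_0=-(\gamma/\omega)\sin(\omega x_1)$, whose gap is at most $2\gamma^2/L_0$.

In both cases the gap is at most $\Delta$ and the curvature lies in $[-L_0,L_0]$. At time $t\le T$ the iterate is $x_1=(t-1)\eta$, where the derivative is $-\gamma$. Hence $\mathcal E_\kappa\ge\gamma$.

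It remains to prove $\mathcal E_\kappa\ge cH$ for

$$
H=c_0\min\Big\{\sqrt{\Delta L},\ \sigma_B\sqrt k,\ (\kappa\Delta L\sigma_B^2/T)^{1/4}\Big\},
$$

where $c_0$ is a sufficiently small universal constant.

**Step 1: The noise.** Set

$$
\theta=2^{-15},\quad p=\frac\theta k,\quad a=\frac{\sigma_0}2\sqrt{\frac\theta{Bk}},\quad a'=\frac\Delta{40\eta T},\quad b=\frac a4+a' .
$$

Let $\xi,\xi'$ be independent copies of $2a\big(1-\frac Bp\operatorname{Ber}(p/B)\big)$. They have mean zero and variance at most $4a^2B/p=\sigma_0^2$. The oracle adds $\xi$ to the third partial derivative and $\operatorname{sign}(z)\xi'$ to the fourth, where $z=x_4+\eta/2$.

The batch mean of $\xi$ is $2a(1-N_t/p)$, with independent $N_t\sim\operatorname{Bin}(B,p/B)$. Define $N'_t$ in the same way from $\xi'$.

Let $K_t=\sum_{s\le t}\beta^{t-s}N_s$, and call $t$ *bad* for $N$ if $K_t\ge\theta/8$. Define $K'_t$ and bad times for $N'$ likewise. We have

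$$
\mathbf 1[t\text{ is bad}]\le\sqrt{8K_t/\theta}\le2^9\sum_{s\le t}\beta^{(t-s)/2}N_s,
\qquad\sum_{j<T}\beta^{j/2}\le2k .
$$

Therefore, for $t\le T$,

$$
\#\{\text{bad times}\le t\}\le2^{10}k\sum_{s\le t}N_s .\tag{6}
$$

For either sequence, the expected number of bad times is at most $T/32$.

The averages $\frac1t\sum_{s\le t}N_s$ form a nonnegative reverse martingale with mean $p$. By Doob's inequality, the event

$$
\mathcal A=\Big\{\sum_{s\le t}N_s\le2pt\ \text{ for all }t\le T\Big\}
$$

has probability at least $1/2$. On $\mathcal A$, at most $t/16$ of the first $t$ times are bad for $N$.

**Step 2: The linear term is not exhausted.** Let $Y=-b(x_1+x_2)-ax_3$. Suppose that through step $t$ we have $\phi'(Y)=1$, and that $x_1,x_2$ each increase by $\eta$ per step. The third entry of $\tau M_s$ is then $a(w_s-2K_s/p)$ for $s\le t$.

This entry is positive whenever $s$ is not bad. If $s\le k/2$, then (5) and $K_s<\theta/8$ force $K_s=0$. If $s>k/2$, then $w_s\ge k/4>2K_s/p$. On $\mathcal A$ the signs of this entry therefore sum to at least $t/2$, and

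$$
Y_{t+1}\ge\eta t(a/2-2b)=-2a'\eta t\ge-\Delta/20 .\tag{7}
$$

This settles the case $b>H$. Multiply $a$, $b$ and the noise by $H/b$, and take $f_0=\phi(Y)$. The rescaled coefficients satisfy $2b^2+a^2\le18H^2$. Hence $0\preceq\nabla^2f_0\preceq L_0I$, and the gap is at most $\Delta$. By induction with (7), every gradient on $\mathcal A$ has norm at least $2H$. Thus $\mathcal E_\kappa\ge H$.

From now on, assume $b\le H$.

**Step 3: The objective.** Put

$$
P=\Big\lfloor\frac{bk}{2000H}\Big\rfloor,\qquad d=\lfloor k/8\rfloor .
$$

Since $bk\ge ak/4=\sqrt\theta\,\sigma_B\sqrt k/40$, a small $c_0$ ensures $P\ge2$. Together with $b\le H$, this gives

$$
k\ge4000,\qquad\frac{bk}{4000H}\le P\le d,\qquad\frac k{16}\le d\le\frac k8 .
$$

Let $u^*$ be the least number in $d+\frac12+2P\mathbb N$ that is at least $8k$. Then $u^*\le9k$. Define

$$
\psi(u)=\sin^3\!\Big(\frac{\pi(u-d-\frac12)}P\Big)\,\mathbf 1\big[d+\tfrac12\le u\le u^*\big],\qquad h(z)=H\psi(|z|/\eta).
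$$

The function $h$ satisfies the hypotheses of Lemma 3.1 with $\omega=2\pi/(P\eta)$. We use two properties of $\psi$ on the lattice $\{\frac12,\frac32,\dots\}$.

- Its partial sums lie in $[0,P]$. Its sum over any set of consecutive lattice points therefore has absolute value at most $P$.
- Over any $P$ consecutive lattice points of $[d+\frac12,u^*]$, the sum of $|\psi|$ is at least $P/4$. Indeed, $|\sin|^3\ge\sin^4$, and the mean of $\sin^2$ over these points is $1/2$.

Let $Z=9k\eta$ and $\rho=\min(a,a')/Z$. Let $W$ be the even $C^1$ function with $W(0)=0$ and $W''=-\rho$ on $(-Z,Z)$, continued as follows. Beyond $Z$, it has $W''=L_0$ until $W'$ returns to zero, and it is constant afterwards. Then $W\le0$ and $|W'|\le\min(a,a')$. Since $a'\le H$,

$$
\inf W\ge-\frac{a'Z}2-\frac{H^2}{2L_0}\ge-\frac{9\Delta}{80}-\frac{H^2}{2L_0}.
$$

Take $R$ from Lemma 3.1 and define $f_0$ by (3). We have $f_0(0)\le0$, so for small $c_0$ the gap is at most

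$$
\frac\Delta4+\frac{9\Delta}{80}+\frac{588H^2}{L_0}\le\Delta .
$$

For the upper curvature, the term $\phi(Y)$ contributes at most $L_0I$. In the $z$ direction, $W''+\rho\mathbf 1[z\in\operatorname{supp}h]\le L_0$. The ridge contributes at most $2L_0$ to each of $x_1,x_2$. Hence $\nabla^2f_0\preceq3L_0I$.

For the lower curvature, $\rho\le H/Z\le H\omega$ gives $\nabla^2f_0\succeq-176(H^2\omega^2/\rho)I$. From $b^2\ge aa'$ and $b^2\ge a^2/16$ we get $b^2\min(a,a')\ge a^2a'/16$. Consequently,

$$
\frac{H^2\omega^2}\rho\le\frac{CH^4}{b^2\min(a,a')\,k\eta}\le\frac{16CH^4}{(a^2k)(a'\eta)}=\frac{C'H^4T}{\Delta\sigma_B^2}\le C'c_0^4\kappa L .
$$

For small $c_0$, this yields $\nabla^2f_0\succeq-3\kappa L_0I$. The instance is admissible.

**Step 4: The motion of $z$.** On the ridge, $\partial_zR=0$. We first study the process $z_t$ obtained by running Signum on $W$ alone, with the noise of Step 1 and $z_1=\eta/2$. It depends only on $N'$, so it is independent of $\mathcal A$.

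Let $u_t=|z_t|/\eta\in\{\frac12,\frac32,\dots\}$. Let $v_t$ be its momentum multiplied by $\tau\operatorname{sign}(z_t)$, with $v_0=0$.

- If $v_t<0$, the time is *outward* and $u_{t+1}=u_t+1$.
- If $v_t>0$, the time is *inward* and $u_{t+1}=|u_t-1|$. The process crosses zero when $u_t=\frac12$.
- If $v_t=0$, the process pauses.

We have

$$
v_t=\pm\beta v_{t-1}+\alpha_t-2aN'_t/p,\qquad\alpha_t=2a+\operatorname{sign}(z_t)W'(z_t)\in[a,3a].\tag{8}
$$

The minus sign occurs exactly after a crossing, when $v_{t-1}>0$. By induction, $v_t\le3aw_t\le3ak$. Call $t$ a *kick* if $N'_t\ge1$. Two facts follow from (8).

**(F1)** If $t$ is a kick, then all times $t,\dots,\min\{t+4d,T\}$ are outward. Indeed, $v_t\le3ak-2ak/\theta\le-6ak$. For $j\le4d\le k/2$, induction and (5) give $v_{t+j}\le-6ak\beta^j+3aj<0$.

**(F2)** If $v_{t-1}\ge0$, step $t-1$ is not a crossing, and $t$ is not a kick, then $v_t>0$.

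**Step 5: The oscillation stays hidden.** A *run* is a maximal interval of outward times. Call it *long* if it has at least $d$ times or ends at $T$. By (F1), every kick belongs to a long run. By (F2), every other run starts at $u=\frac12$, so it stays below $d+\frac12$.

A *gap* is a maximal interval of times outside the long runs. By (F2), a gap consists of at most one initial pause, a monotone descent, and then a part in which $u<d+\frac12$. Any of these parts may be empty.

The sum of $\psi(u_s)$ thus has absolute value at most $P$ on any subinterval of a long run, and at most $P+1\le2P$ on any subinterval of a gap. An interval of $j$ times meets at most $j/d+2$ long runs and $j/d+3$ gaps. Hence, for every realization and all $j\le t$,

$$
\Big|\sum_{s=t-j+1}^t\psi(u_s)\Big|\le3P(j/d+3).
$$

Take $j=\min\{J,t\}$ and average over $J$. Since $w_t/d\le16$, we obtain for $t>d$

$$
\Big|\sum_{s\le t}\beta^{t-s}h(z_s)\Big|\le57HP<\frac{bk}{32}\le bw_t .\tag{9}
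$$

For $t\le d$ the sum is zero, because $u_s\le s-\frac12$.

We now show by induction that, on $\mathcal A$, the true iterates have $x_1=x_2=(t-1)\eta$ and follow the process $z_t$. Suppose this holds through time $t$. By (7), for every $s\le t$,

$$
\nabla f_0(X_s)=\operatorname{diag}\big(-b+h(z_s),\ -b-h(z_s),\ -a,\ W'(z_s)\big).
$$

By (9), the first two momentum entries are negative. Both coordinates therefore increase by $\eta$, which completes the induction. In particular,

$$
\|\nabla f_0(X_t)\|_*\ge2H|\psi(u_t)|\qquad\text{on }\mathcal A.\tag{10}
$$

**Step 6: The oscillation is active often.** We first claim that

$$
\#\{t\le T:u_t>7k\}\le5\,\#\{\text{bad times for }N'\}.\tag{11}
$$

If $k=T$, the left side is zero. Otherwise $k=\tau$. Consider an *excursion*, meaning a maximal interval on which $z_t$ has constant sign. It starts at $u=\frac12$. If $t$ is its $j$-th time, then (8) gives

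$$
v_t\ge-3ak\beta^j+ak(1-\beta^j)-2aK'_t/p .
$$

For $j\ge3k$ we have $\beta^j<1/8$. If $t$ is also not bad, then $v_t>ak/2-ak/4>0$.

An excursion with $n_b$ bad times therefore has at most $3k+n_b$ times that are not inward. Its inward times exceed its outward times by at most one, so its length is at most $2(3k+n_b)+1$. If it reaches $u>7k$, then $n_b>3k$ and its length is at most $5n_b$. This proves (11).

By (6) and (11), the expected number of $t\le T-3d$ with $u_t\le7k$ is at least

$$
T-\frac{3T}8-\frac{5T}{32}\ge\frac T4 .
$$

Independently of $u_t$, a kick occurs among $t,\dots,t+d-1$ with probability at least $1-e^{-pd}\ge\theta/32$. Suppose that it does and that $u_t\le7k$. By (F1), the values $u_{t+2d},\dots,u_{t+3d-1}$ are consecutive lattice points in $[d+\frac12,8k]$. The sum of $|\psi|$ over them is at least $\lfloor d/P\rfloor P/4\ge d/8$.

Each time belongs to at most $d$ of these windows. Therefore

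$$
\mathbb E\sum_{t\le T}|\psi(u_t)|\ge\frac T4\cdot\frac\theta{32}\cdot\frac18=2^{-10}\theta T .
$$

The process $u_t$ is independent of $\mathcal A$, and $\Pr(\mathcal A)\ge1/2$. By (10), $\mathcal E_\kappa\ge2^{-10}\theta H$. Taking the larger of this bound and that of Step 0 proves the theorem. ∎

### C.2 Proof for Proposition 4.2

Normalize $\inf f=0$, and write $g_t=\nabla f(X_t)$ and $U_t=\operatorname{msign}(M_t)$. Every entry of a matrix is bounded by its spectral norm, so

$$
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_{\rm op}^2 .\tag{12}
$$

Minimizing over $Y$ gives $\|\nabla f(X)\|_*^2\le2Lf(X)$. Applying (12) from $X_1$ to $X_t$ then gives

$$
f(X_t)\le2\Delta+L\eta^2t^2 .\tag{13}
$$

Fix $j\ge1$. Apply (12) from $X_t$ to $X_{\min\{t+j,T+1\}}$ and sum over $t\le T$. Since $f\ge0$,

$$
\eta\sum_{\substack{t\le s\le T\\ s-t<j}}\langle g_t,U_s\rangle
\le\sum_{t\le\min\{j,T\}}f(X_t)+\frac{L\eta^2j^2T}2
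\le2\Delta j+\frac32L\eta^2j^2T .
$$

Now take $j=J$ and average over $J$. The left side becomes $\eta\tau\sum_s\langle\bar M_s,U_s\rangle$. Hence, on every sample path,

$$
\frac1T\sum_{s\le T}\langle\bar M_s,U_s\rangle\le\frac{2\Delta}{\eta T}+3L\eta\tau .
$$

By duality, $\langle\bar M_s,U_s\rangle\ge\|\bar M_s\|_*-2\|M_s-\bar M_s\|_*$. The gradient errors are martingale differences, so

$$
\mathbb E\|M_s-\bar M_s\|_*\le\sqrt r\,\big(\mathbb E\|M_s-\bar M_s\|_F^2\big)^{1/2}\le\sigma_B/\sqrt\tau .
$$

This proves the bound on the average of $\mathbb E\|\bar M_t\|_*$. The identity $g_t=\tau(\bar M_t-\beta\bar M_{t-1})$ gives the first bound in (4).

For finite $\kappa$, the two-sided quadratic bound makes the gradient $\kappa$-Lipschitz with respect to the Hilbert norm $\|\sqrt{L_m}\odot\cdot\,\|_F$ and its dual. Hence $\|g_t-g_{t-1}\|_*\le\kappa L\eta$. We have $g_1-\bar M_1=\beta g_1$ and

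$$
g_t-\bar M_t=\beta(g_{t-1}-\bar M_{t-1})+\beta(g_t-g_{t-1}).
$$

Thus $\|g_t-\bar M_t\|_*\le\beta^t\sqrt{2\Delta L}+\kappa L\eta\tau$. Averaging over $t$ gives the second bound. ∎

### C.3 Proofs for Theorem 4.3 and Its Corollaries

*Theorem 4.3.* The lower bound follows from Theorem 4.1 and $k\ge1$. For the upper bound, put $\lambda=(\kappa\Delta L\sigma_B^2/T)^{1/4}$ and use the best of three choices.

1. For any $\beta$, take $\eta=\sqrt{\Delta/L}/T$. By (13), every gradient has norm at most $\sqrt{6\Delta L}$.
2. Take $\beta=0$ and $\eta=\sqrt{\Delta/(LT)}$. The first bound in (4) is $10\sqrt{\Delta L/T}+4\sigma_B$.
3. If $\lambda<\min\{\sigma_B,\sqrt{\Delta L}\}$, take $\tau=\sigma_B^2/\lambda^2>1$ and $\eta=\lambda/(\kappa L\tau)$. Then $\Delta/(\eta T)=\kappa L\eta\tau=\sigma_B/\sqrt\tau=\lambda$ and $\tau/T=\lambda^2/(\kappa\Delta L)$. The second bound in (4) is at most $10\lambda$. ∎

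*Corollary 4.4.* In the first case, both $\sigma_B$ and $\sqrt{\Delta L}$ exceed a large multiple of $\epsilon$. Theorem 4.3 then forces $\lambda=O(\epsilon)$, which is the stated lower bound. Conversely, take $T=\lceil C\kappa\Delta L\sigma_B^2\epsilon^{-4}\rceil$. Both $\lambda$ and $\sqrt{\Delta L/T}$ are then small multiples of $\epsilon$.

In the second case, $\sigma_B$ is at most a small multiple of $\epsilon$. The term $\sqrt{\Delta L/T}$ therefore determines $T_\epsilon$. ∎

*Corollary 4.5.* For $T\ge\tau$, the lower bound is Theorem 4.1. With $\eta=\sqrt{\Delta/(LT)}$ and $T\to\infty$, the first bound in (4) tends to $4\sigma_B\sqrt\tau$. For finite $\kappa$, the second tends to $2\sigma_B/\sqrt\tau$. Choice 1 above supplies the cap $\sqrt{6\Delta L}$. ∎

### C.4 Proof for Theorem 4.7

Write $\beta=\beta_1$, so that $\tau\ge k\ge2$. Set

$$
d=\max\{1,\lfloor k/3\rfloor\},\qquad\bar N=\min\{Bk,\log_2(2T)\},\qquad\ell=\lceil\tau\Lambda\rceil .
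$$

Then $k/6\le d\le k/2$ and $3d\le\min\{\ell,T\}$. Since $1/4\le\beta^\tau\le1/e$,

$$
\beta^{3d}\ge\frac18,\qquad\beta^\ell\le\frac1{5\bar N}.
$$

Let $A=\sigma_0\sqrt{d/B}$ and $H=c_0\min\{\sqrt{\Delta L},\sigma_B\sqrt k\}$. For small $c_0$ we have $H\le A/32$. We use

$$
z=X_{33},\qquad y=X_{12}+X_{21},\qquad D=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

**Step 1: A coordinate that records time.** Suppose $Q_L,Q_R$ are identities. Suppose also that every gradient has $(3,3)$ entry $-\gamma<0$ and zeros elsewhere in row and column 3. Then (2) moves $z$ through deterministic points

$$
0=z_1<z_2<\dots<z_T .
$$

By scale invariance, these points do not depend on $\gamma$. Fix $0<\gamma\le H$ with $\gamma z_T\le\Delta/4$. An objective or oracle can now depend on $t$ by depending on $z$.

**Step 2: The instance.** Divide time into epochs of length $\ell$, and let $j\in\{1,\dots,\ell\}$ be the position of $t$ within its epoch. For $d<j\le3d$, let $h_t$ run through $d$ copies of the pair $(H,-\beta H)$. At all other times let $h_t=0$.

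Using disjoint bumps, choose a compactly supported $h\in C^2$ with $|h|\le H$ and $h(z_t)=h_t$. Apply Lemma 3.1 with $\rho=L_0$ and a sufficiently large $\omega$, and set

$$
f_0(X)=\phi(-\gamma z)+R(z,y).
$$

Its gap is at most $\Delta/4+587H^2/L_0\le\Delta$. It satisfies the upper curvature bound with constant $2L_0$ at each of the entries $(1,2)$, $(2,1)$ and $(3,3)$.

When $z=z_t$ for a time $t$ with $j\le d$, the oracle adds

$$
A\beta^j\Big(B\operatorname{Ber}\big(\tfrac1{2Bd}\big)-\frac1{2d}\Big)D
$$

to the upper-left $2\times2$ block. Otherwise it adds nothing. The noise has mean zero, and its variance bounds sum to at most $5A^2B/(2d)\le3\sigma_0^2$. The instance is admissible.

**Step 3: A good event.** Let $N$ be the total number of Bernoulli successes in one epoch. Always $N\le Bd\le Bk$. Moreover, for integers $i\ge1$,

$$
\Pr(N\ge i)\le\binom{Bd}i(2Bd)^{-i}\le2^{-i}.
$$

There are at most $T$ epochs. With probability at least $1/2$, every epoch therefore has $N\le\bar N$. We work on this event.

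**Step 4: Every update is diagonal.** We prove by induction that $y=0$ and $z=z_t$ at time $t$. Suppose this holds through time $t$.

Each $G_s$ with $s\le t$ consists of the entry $-\gamma$ at $(3,3)$ and an upper-left block that is a multiple of either $D$ or $\Pi$. Hence $G_sG_s^T$ and $G_s^TG_s$ are diagonal. The bases $Q_L,Q_R$ thus remain identities, whatever $\beta_3$ and the refresh frequency are.

The upper-left block of $\tau M_t$ has the form $\mu_tD+\zeta_t\Pi$, where $\zeta_t=\beta\zeta_{t-1}+h_t$. So $\zeta_t=H$ at the first time of each pair, and $\zeta_t=0$ at all other times. When $\zeta_t=0$, the matrix sign is diagonal.

At the first time of a pair, let $N^{(e)}$ be the success count $e$ epochs earlier. Summing over the current and previous epochs,

$$
\mu_t=A\beta^j\sum_{e\ge0}\beta^{e\ell}\big(N^{(e)}-\tfrac12\big).
$$

The term $e=0$ has absolute value at least $1/2$. The remaining terms total at most $\bar N\beta^\ell/(1-\beta^\ell)\le1/4$ in absolute value. Hence

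$$
|\mu_t|\ge\frac{A\beta^j}4\ge\frac A{32}\ge H .
$$

The symmetric matrix $\mu_tD+H\Pi$ has determinant $2\mu_t^2-H^2>0$. It is therefore definite, and its matrix sign is $\pm I$.

In both cases $\Gamma_t\odot\operatorname{msign}(M_t)$ is diagonal. So $y$ stays zero and $z$ advances as in Step 1, which completes the induction.

**Step 5: Counting.** At the first time of each pair, $\|\nabla f_0(X_t)\|_*\ge2H$. Since $\min\{\ell,T\}\le2k\Lambda$, the number of epochs whose first $3d$ steps fit in the horizon is at least

$$
\max\{1,\lfloor T/\ell\rfloor\}\ge\frac T{2\min\{\ell,T\}}\ge\frac T{4k\Lambda}.
$$

Each such epoch contains $d\ge k/6$ pairs. On the good event, the average gradient norm is therefore at least $H/(12\Lambda)$. Its expectation is at least $H/(24\Lambda)$. ∎
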